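\documentclass{article}
\usepackage[a4paper, total={6.6in, 9.6in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\e}[1]{^{(#1)}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{recap}[theorem]{Known Result}
\newtheorem{corollary}[theorem]{Corollary}

\title{Depth-free Value Bounds and a Sharp Convergence Threshold\\ for Averages of LRP Attributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the constant in the $m^{-1/2}$ convergence of averaged attribution maps for Layer-wise relevance propagation (LRP). The known constants for LRP-$\beta$ with $\beta>0$ and for LRP-$\gamma$ are exponential in the number $n$ of layers. We compute the exact worst-case mean squared error for LRP-$\beta$, and then show when the dependence on depth disappears. A maximum principle gives a value bound for arbitrary weights which never exceeds the known $(1+2\beta)^n$, and which is independent of $n$ when each layer passes a local test. For random convolutional ReLU networks with $N$ channels, the constant is $O(1+2\beta)$ for $\beta$ up to order $\sqrt N$, even at depths superpolynomial in $N$. For dense Gaussian networks we find the threshold: the constant is bounded at all depths if $1+2\beta$ is below $(1+o(1))\sqrt{2N}/\pi$, and grows exponentially above it, at a rate which we determine. LRP-$\gamma$ has no such transition on this scale. We also bound the error of $\ell_2$-normalized averages.
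\end{abstract}

\section{Introduction}

Attribution maps are often averaged over random variants of one input, for example under test-time augmentation, in SmoothGrad \cite{smoothgrad} and in SmoothLRP \cite{smoothlrp}. Each variant costs a forward and a backward pass, so one would like to know how many are needed.

Binder, Takmil-Homayouni and Dogan \cite{binder} answered this for LRP \cite{bach,montavon} by bounding the range of attribution values and applying Hoeffding's inequality. For LRP-$\beta$ with $\beta>0$ in a network of $n$ layers, their constant is $2^{n-1}(1+2\beta)(1+\beta)^{n-1}$. It contains no weight norms. A bound of Gibaru and Nyiri \cite{gibaru} lowers it to $(1+2\beta)^n$. At $\beta=1$ and $n=50$, however, both constants exceed $10^{23}$, while the constant for $\beta=0$ is $1$. The deviations measured in \cite{binder} for these two values of $\beta$ differ by a factor of less than $8$. We ask when the exponential dependence on depth is real.

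\begin{itemize}
\item We determine the exact worst-case mean squared error for LRP-$\beta$ (Lemma \ref{lem:worst}). Any better bound has to use information about the network.
\item We prove a value bound for arbitrary weights, biases and activations. A stack of layers that passes a local test contributes a single factor to it, however deep the stack is (Theorem \ref{thm:det}).
\item For wide random convolutional networks, we show that the convergence constant of the whole network has the order of the bound for one layer (Theorem \ref{thm:cnn}).
\item For dense Gaussian networks of width $N$, we show that the growth rate per layer for LRP-$\beta$ is asymptotically $\max\{1,\pi(1+2\beta)/\sqrt{2N}\}$, and that there is no growth for LRP-$\gamma$ (Theorem \ref{thm:sharp}). Corollary \ref{cor:norm} treats $\ell_2$-normalized averages, for which \cite{binder} gives only experiments.
\end{itemize}

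\section{Related Work}

The problem and the matrix formalism are taken from \cite{binder}. Mae\ss{} et al.\ \cite{maess} compute the $\ell_1$ operator norm of an LRP-$\gamma$ layer with active neurons, which is at most $1+2/\gamma$, and multiply these norms over the layers. Gibaru and Nyiri \cite{gibaru} obtain the corresponding product bound for $\alpha\beta$-rules with node-dependent parameters on acyclic graphs. These are the best value bounds we know of. They do not use cancellation between layers.

Sixt, Granz and Landgraf \cite{sixt} prove that, under a nondegeneracy condition, products of the nonnegative matrices for $\beta=0$ approach rank one. For $\beta>0$ they observe in experiments that this persists for small $\beta$ and fails for large $\beta$. Theorem \ref{thm:sharp} establishes a threshold of this kind.

Several of our tools have classical sources. Invariant cones replace entrywise positivity in Perron--Frobenius theory \cite{birkhoff}, and circular cones have been used for matrices with negative entries \cite{loewy,tarazaga}. Tracking a few moments through a wide random network is the method of \cite{poole,schoenholz}. For nonnegative rules, \cite{gibaru} computes the relevance of an input region by a forward pass, and we use the same duality for signed rules. Lemma \ref{lem:groth} adapts the proof of the little Grothendieck inequality \cite{pisier}.

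\section{The problem setup: Averages of attribution maps}

Let $x\e1,\dots,x\e m\in\RR^d$ be independent augmentations of one input, with common law $\Q$. For an attribution map $A$ put
\[
\bar A_m=\frac1m\sum_{i=1}^m A(x\e i),\qquad \mu=\E_\Q A,\qquad
V=\E_\Q\|A-\mu\|_2^2=m\,\E_\Q\|\bar A_m-\mu\|_2^2 .
\]
Thus $\sqrt V$ is the constant in the root mean square error of the average.

\subsection{Base quantities and Notation}

The network has affine layers $1,\dots,n$ with $n\ge2$, and feature maps $z\e0=x,z\e1,\dots,z\e{n-1}$. A neuron $a$ reads a set $\partial a$ of neurons of the preceding layer, its \emph{patch}. For a set $J$ of neurons in one layer let $p_J=|z_J|/\|z_J\|_1$, and let $p_J$ be uniform if $z_J=0$. We write $y^\pm=\max(\pm y,0)$, and $\odot$ for the entrywise product.

\subsubsection{LRP}

Neuron $a$ passes the fraction $r_{ab}$ of its relevance to $b\in\partial a$. With $y_b=w_{ab}z_b$ and $P^\pm=\sum_b y_b^\pm$, the two rules are
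\begin{equation}\label{eq:rules}
\text{LRP-}\beta:\ \ r_{ab}=(1+\beta)\frac{y_b^+}{P^+}-\beta\frac{y_b^-}{P^-},
\qquad\quad
\text{LRP-}\gamma:\ \ r_{ab}=\frac{(1+\gamma)y_b^+-y_b^-}{(1+\gamma)P^+-P^-}.
\end{equation}
To conserve relevance in degenerate cases, we put $r_a=|y|/\|y\|_1$ if exactly one of $P^\pm$ vanishes, as in \cite{gibaru}, and $r_a=p_{\partial a}$ if both do. Let $M_l$ be the matrix whose columns are the vectors $r_a$ of layer $l$. For a fixed probability vector $q$ on the outputs,
\[
A(x)=M_1M_2\cdots M_n\,q .
\]
Every $r_a$ sums to $1$ and is supported on the support of $p_{\partial a}$. In particular $A$ and $\mu$ sum to $1$, so $\|\mu\|_2^2\ge1/d$.

Throughout, $\kappa$ is a bound on all $\|r_a\|_1$. We take
\[
\kappa=1+2\beta\ \ \text{for LRP-}\beta,\qquad\quad \kappa=1+2/\gamma\ \ \text{for LRP-}\gamma\text{ when }P^-\le P^+ .
\]
The deterministic bounds also cover LRP-$\gamma$ under the condition $P^-<\sqrt\gamma P^+$ of \cite{binder}, with $\kappa=(1+\gamma+\sqrt\gamma)/(1+\gamma-\sqrt\gamma)$.

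\subsubsection{Sites}

Each hidden layer is partitioned into \emph{sites}. The neurons of a site $i$ share one patch $\partial i$, and every patch of a neuron in layers $2,\dots,n$ is a union of sites. In a convolutional layer a site consists of all channels at one position. A dense layer is one site. We write $N_i$ for the size of site $i$, and $N_b$ for the size of the site containing neuron $b$.

A \emph{sum site} has activations $z_i=\sum_j\alpha_jz_j$. Here $\alpha_j>0$, and $j$ runs over the sites in $\partial i$, which have size $N_i$ and nonnegative activations. Both rules split its relevance in proportion to the contributions. Sum sites describe average pooling, copies and skip additions of nonnegative feature maps.

\section{Analysis of the worst case}

We first settle what can be said from $\kappa$, $n$ and $d$ alone.

\begin{recap}[Product bound \cite{maess,gibaru}]\label{kr:product}
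Since $\|M_l\|_{1\to1}=\max_a\|r_a\|_1\le\kappa$, one has $\|A(x)\|_1\le\kappa^n$.
\end{recap}

\begin{lemma}[Exact worst-case constant]\label{lem:worst}
For every network and every $\Q$,
\[
V\le\frac{\kappa^{2n}+1}{2}-\frac1d .
\]
For LRP-$\beta$ and all $\beta\ge0$, $n\ge2$, $d\ge2$, equality holds for some $\Q$ and a ReLU network of width two.
\end{lemma}

\begin{proof}
As $A$ sums to $1$, we have $\|A^\pm\|_1\le(\kappa^n\pm1)/2$. Hence $\|A\|_2^2\le(\kappa^{2n}+1)/2$. Now use $V=\E_\Q\|A\|_2^2-\|\mu\|_2^2$.

For equality let $x=e_i-e_j$, with $(i,j)$ a uniform ordered pair of distinct indices. Let the first layer compute $(1\pm\sum_bx_b)^+$. Give all later layers the weights $\left(\begin{smallmatrix}2&-1\\-1&2\end{smallmatrix}\right)$ and no bias, and let $q=e_1$. All hidden feature maps equal $(1,1)$. Each $M_l$, with $M_1$ restricted to rows $i,j$, equals $\left(\begin{smallmatrix}1+\beta&-\beta\\-\beta&1+\beta\end{smallmatrix}\right)$. Therefore $A=\frac{1+\kappa^n}2e_i+\frac{1-\kappa^n}2e_j$ and $\mu=\one/d$.
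\end{proof}

\paragraph{Discussion:} In this example positive and negative relevance never arrive at the same neuron. In a wide layer they can meet and cancel. The next section measures this effect.

\section{Analysis of Value Ranges and Convergence Speed without dependence on depth}

\subsection{Networks with arbitrary weights}

\begin{definition}[Flatness and gain]
A site $i$ is \emph{$K$-flat} if $\sqrt{N_i}\,\|p_i\|_2\le K$. In layers $l\ge2$, the \emph{gain} of a site $i$ is the spectral norm $\theta_i$ of the matrix $\Gamma_i$ below, and the \emph{read-out factor} of the layer is $\Lambda_l$:
\[
(\Gamma_i)_{ab}=\sqrt{\frac{N_i}{N_b}}\;p_{i,a}\Big(\frac{r_{ab}}{p_{\partial i,b}}-1\Big)\quad(a\in i),
\qquad\quad
\Lambda_l=\max_{a\text{ in layer }l}\Big(\sum_b\frac{r_{ab}^2}{N_b\,p_{\partial a,b}^2}\Big)^{1/2}.
\]
In both formulas $b$ runs over the support of $p_{\partial a}$.
\end{definition}

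Flatness compares the root mean square of the activations with their mean modulus, so $K\ge1$. The gain measures how far the rule is from distributing relevance in proportion to the activations. Each quantity is computed from one layer and the feature maps next to it, and is unchanged when these are multiplied by positive numbers.

\begin{theorem}[Value bound for a stack of any depth]\label{thm:det}
Fix an input and let $1\le j<l\le n$. Suppose that all sites in layers $j,\dots,l-1$ are $K$-flat, and that each site in layers $j+1,\dots,l-1$ is a sum site or has gain at most $1/(6K)$. Then
\[
\|M_{j+1}\cdots M_l\|_{1\to1}\le 6K\Lambda_l .
\]
\end{theorem}

Appendix \ref{app:det} contains the proof.

\paragraph{Value range and convergence:} Cut the network into consecutive blocks. Assign the cost $\kappa$ to a single layer and the cost $6K\Lambda_l$ to a block $j+1,\dots,l$ as in Theorem \ref{thm:det}. Let $R(x)$ be the smallest product of costs over all such cuts, and let $R$ be its essential supremum under $\Q$. For every network,
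\[
\|A(x)\|_1\le R(x)\le\kappa^n .
\]
If the hypothesis holds with $j=1$ and $l=n$, then $R(x)\le6K\Lambda_n\kappa$, whatever the depth.

\begin{corollary}[Convergence of the whole map]\label{cor:det}
For every network, almost surely $\|A^\pm\|_1\le(R\pm1)/2$, so all attribution values lie in an interval of length $R$. With probability at least $1-\delta$,
\[
\|\bar A_m-\mu\|_2\le R\,\frac{1+\sqrt{2\ln(1/\delta)}}{\sqrt m}.
\]
\end{corollary}

\begin{proof}
The first claim holds because $A$ sums to $1$. The norm $\|\bar A_m-\mu\|_2$ has mean at most $R/\sqrt m$, and changes by at most $2R/m$ when one sample is replaced. By McDiarmid's inequality \cite{mcdiarmid}, it exceeds its mean by $\tau$ with probability at most $\exp(-m\tau^2/(2R^2))$.
\end{proof}

\subsection{Random convolutional networks}

\begin{definition}[Random network]\label{def:random}
Let $w$ be a symmetric sub-Gaussian random variable of variance $1$. A \emph{random network} has ReLU activations, no biases, and at least $N$ neurons in each site. Its layers are independent of each other and of the samples $x\e i$. For each site or output neuron of layer $l$, the incoming weights are independent copies of $\alpha_lw$, where $\alpha_l>0$ is arbitrary. Different sites of one layer may share their weights.
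\end{definition}

This includes dense and convolutional layers with any kernel size and stride, under Gaussian or uniform initialization. In this model we use $r_a=|y|/\|y\|_1$ for LRP-$\gamma$ when $P^->P^+$, which is the region where \eqref{eq:rules} has a pole. So $\kappa=1+2/\gamma$ is valid for every $\gamma>0$. If the explained logits are positive, such neurons receive no relevance, and $A$ is the usual LRP-$\gamma$ map.

In this subsection the positive constants $c,c_0,C,K,N_0$ depend only on the law of $w$, and $N\ge N_0$. The first statement shows that wide layers typically pass the test of Theorem \ref{thm:det}.

\begin{lemma}[Gain of a random site]\label{lem:gain}
Fix a nonzero patch consisting of $n_\partial$ sites, each $K$-flat and of size $N$. With probability at least $1-CN\exp(-cN^{1/10})$, a random site of size $N$ on this patch is $K$-flat and has gain at most $Cn_\partial\kappa N^{-9/20}$. With the same probability, the term of $\Lambda_l$ for a random neuron on this patch is at most $C\kappa\sqrt{n_\partial}$.
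\end{lemma}

Convergence to $\mu$ needs more, since rare augmentations that fail the test could contribute as much as $\kappa^n$. The next theorem controls these as well, and it reaches $\kappa$ of order $\sqrt N$. For a random vector $Z$ we write $\|Z\|_{L^k}=(\E\|Z\|_2^k)^{1/k}$.

\begin{theorem}[Depth-free convergence constant]\label{thm:cnn}
Consider LRP-$\beta$ or LRP-$\gamma$ with $\kappa\le c_0\sqrt N$, in a random network with at most $\exp(N^{1/20})$ hidden neurons. For every input $x$ and $2\le k\le N^{1/20}$,
\[
\|A(x)\|_{L^k}\le C\kappa\big(1+\kappa\sqrt{k/N}\big).
\]
For every $\Q$, every $m$ and $2\le\ln(1/\delta)\le N^{1/20}$, with probability at least $1-\delta$ over weights and samples,
\[
\|\bar A_m-\mu\|_2\le C\kappa\Big(1+\kappa\sqrt{\frac{\ln(1/\delta)}N}\Big)\sqrt{\frac{\ln(1/\delta)}m}.
\]
\end{theorem}

The two proofs are in Appendices \ref{app:gain} and \ref{app:cnn}. For fixed $\beta$ or $\gamma$, the bracket tends to $1$ as $N\to\infty$.

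\paragraph{Comparison to earlier bounds:} The table lists the constants for fixed $\beta>0$ or $\gamma>0$.
\begin{center}
\begin{tabular}{llll}\toprule
Source & Networks & LRP-$\beta$ & LRP-$\gamma$\\\midrule
\cite{binder} & arbitrary & $2^{n-1}(1+2\beta)(1+\beta)^{n-1}$ & above $2^{n-1}$, for $\gamma>1$, $P^-<\sqrt\gamma P^+$\\
\cite{gibaru,maess} & arbitrary & $(1+2\beta)^n$ & $(1+2/\gamma)^n$, for $P^-<P^+$\\
Corollary \ref{cor:det} & arbitrary & $R\le(1+2\beta)^n$ & $R\le\kappa^n$, under either condition\\
Theorem \ref{thm:cnn} & wide random & $C(1+2\beta)$ & $C(1+2/\gamma)$\\\bottomrule
\end{tabular}
\end{center}

\section{Analysis of the threshold for dense Gaussian networks}

Now let $w$ be standard Gaussian, let all layers be dense, and let every hidden layer have exactly $N$ neurons. The behaviour of $V$ is decided by
\[
s=\frac{\pi\kappa}{\sqrt{2N}} .
\]

\subsection{Unnormalized case}

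\begin{theorem}[Sharp threshold]\label{thm:sharp}
Fix $s_0\ge1$ and $0<\eta<1/2$. There are $C$ and $N_0$, depending only on $s_0$ and $\eta$, such that the following holds for $N\ge N_0$ and $s\le s_0$.
\begin{enumerate}
\item[(i)] For LRP-$\beta$, every depth $n$ and every $\Q$,
\[
\sqrt{\E V}\le C\kappa\sum_{l=0}^{n}(s+\eta)^l .
\]
Moreover, at every input the maps of two output classes differ by at most $C\kappa(s+\eta)^n$ in $L^2$.
\item[(ii)] For LRP-$\beta$ let $s\ge1$, $d\ge2$, $q=e_1$ and $n\le\exp(N^{1/20})$. Let $\Q$ erase the first coordinate of $x=e_1+e_2$ with probability $1/2$. With probability at least $1-\eta$ over the weights,
\[
\sqrt V\ge C^{-1}\kappa\,(s-\eta)^n .
\]
\item[(iii)] For LRP-$\gamma$, every depth $n$ and every $\Q$, we have $\sqrt{\E V}\le C\kappa$.
\end{enumerate}
\end{theorem}

Appendix \ref{app:sharp} contains the proof.

\paragraph{Discussion:} By (i) and (ii), the best constant for LRP-$\beta$ that is valid for all augmentations grows by the factor $\max\{1,s\}+o(1)$ per layer, over the range of depths in (ii). The threshold is
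\[
1+2\beta=(1+o(1))\,\frac{\sqrt{2N}}{\pi}.
\]
In particular, the order $\sqrt N$ in Theorem \ref{thm:cnn} is optimal. Below the threshold the maps also lose their dependence on the class exponentially fast, which is the effect observed in \cite{sixt}. In (iii) the number $s_0$ is arbitrary. So LRP-$\gamma$ has a depth-free constant for all $\gamma\ge c/\sqrt N$, for any fixed $c>0$ and large $N$.

\subsection{\texorpdfstring{$\ell_2$}{l2}-normalized case}

Let $K(x)=\sqrt d\,\|x\|_2/\|x\|_1$ be the flatness of the input, with $K(0)=1$.

\begin{corollary}[Normalized averages]\label{cor:norm}
In the setting of Theorem \ref{thm:sharp}, take LRP-$\beta$ with $s\le1-2\eta$ or LRP-$\gamma$ with $s\le s_0$. For all $n$, $d$, $m$ and $\Q$,
\[
\E\Big\|\frac{\bar A_m}{\|\bar A_m\|_2}-\frac{\mu}{\|\mu\|_2}\Big\|_2^2\le\frac{C\kappa^2\ln N}{m}\;\E_\Q K(x)^2 .
\]
\end{corollary}

The proof is in Appendix \ref{app:norm}. For inputs of bounded flatness, neither the depth nor the input dimension enters.

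\section{Conclusion}

The exponential convergence constant of LRP-$\beta$ is attained by a narrow network. In wide networks, cancellation between positive and negative relevance can remove the dependence on depth entirely. We gave a sufficient condition for arbitrary weights, a depth-free constant for random convolutional networks, and the exact threshold for dense Gaussian networks.

The results have limitations. The width $N_0$ produced by our proofs is very large, and we have not optimized it. Theorem \ref{thm:det} applies to trained weights, but we have not measured whether particular trained models pass its test. The random model contains no biases, skip connections or attention. The behaviour at $s=1$ remains open. Finally, fast convergence of an average says nothing about its faithfulness.

\begin{thebibliography}{99}
\bibitem{smoothgrad} D.~Smilkov, N.~Thorat, B.~Kim, F.~Vi\'egas, and M.~Wattenberg, ``SmoothGrad: removing noise by adding noise,'' arXiv:1706.03825, 2017.
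\bibitem{smoothlrp} A.~P. Raulf, S.~D\"aubener, B.~Hack, A.~Mosig, and A.~Fischer, ``SmoothLRP: Smoothing LRP by averaging over stochastic input variations,'' in \emph{ESANN}, 2021.
\bibitem{binder} A.~Binder, N.~Takmil-Homayouni, and U.~Dogan, ``Value bounds and convergence analysis for averages of LRP attributions,'' arXiv:2509.08963, 2025.
\bibitem{bach} S.~Bach, A.~Binder, G.~Montavon, F.~Klauschen, K.-R. M\"uller, and W.~Samek, ``On pixel-wise explanations for non-linear classifier decisions by layer-wise relevance propagation,'' \emph{PLoS ONE}, vol.~10, no.~7, 2015.
\bibitem{montavon} G.~Montavon, A.~Binder, S.~Lapuschkin, W.~Samek, and K.-R. M\"uller, ``Layer-wise relevance propagation: an overview,'' in \emph{Explainable AI}, pp.~193--209, Springer, 2019.
\bibitem{gibaru} O.~Gibaru and E.~Nyiri, ``Relevance propagation as entropic optimal transport on Filippov neural networks: Sinkhorn propagation and region relevance in image classifiers,'' arXiv:2611.05594, 2026.
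\bibitem{maess} J.~Mae\ss, G.~Montavon, S.~Nakajima, K.-R. M\"uller, and T.~Schnake, ``Uncovering the structure of explanation quality with spectral analysis,'' arXiv:2504.08553, 2025.
\bibitem{sixt} L.~Sixt, M.~Granz, and T.~Landgraf, ``When explanations lie: Why many modified BP attributions fail,'' in \emph{ICML}, 2020.
\bibitem{birkhoff} G.~Birkhoff, ``Extensions of Jentzsch's theorem,'' \emph{Trans. Amer. Math. Soc.}, vol.~85, 1957.
\bibitem{loewy} R.~Loewy and H.~Schneider, ``Positive operators on the $n$-dimensional ice cream cone,'' \emph{J. Math. Anal. Appl.}, vol.~49, 1975.
\bibitem{tarazaga} P.~Tarazaga, M.~Raydan, and A.~Hurman, ``Perron--Frobenius theorem for matrices with some negative entries,'' \emph{Linear Algebra Appl.}, vol.~328, 2001.
\bibitem{poole} B.~Poole, S.~Lahiri, M.~Raghu, J.~Sohl-Dickstein, and S.~Ganguli, ``Exponential expressivity in deep neural networks through transient chaos,'' in \emph{NeurIPS}, 2016.
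\bibitem{schoenholz} S.~S. Schoenholz, J.~Gilmer, S.~Ganguli, and J.~Sohl-Dickstein, ``Deep information propagation,'' in \emph{ICLR}, 2017.
\bibitem{pisier} G.~Pisier, ``Grothendieck's theorem, past and present,'' \emph{Bull. Amer. Math. Soc.}, vol.~49, 2012.
\bibitem{mcdiarmid} C.~McDiarmid, ``On the method of bounded differences,'' in \emph{Surveys in Combinatorics}, 1989.
\bibitem{vershynin} R.~Vershynin, \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{lt} M.~Ledoux and M.~Talagrand, \emph{Probability in Banach Spaces}. Springer, 1991.
\end{thebibliography}

\appendix
\section{Technical Appendices}

The proofs move a test vector forward through the network by $\phi\e l=M_l^\top\phi\e{l-1}$. We write one step as
\[
\phi'_a=\sum_br_{ab}\phi_b .
\]
A step preserves constant vectors and increases $\|\cdot\|_\infty$ by a factor of at most $\kappa$. In contrast to the relevance at layer $l$, the vector $\phi\e l$ does not depend on the layers above $l$.

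\subsection{Proof of Theorem \ref{thm:det}}\label{app:det}

For a site $i$ define the cone
\[
\mathcal C_i=\big\{\psi:\ \sqrt{N_i}\,\|p_i\odot\psi\|_2\le2K\ip{p_i}\psi\big\}.
\]
A vector on a larger set of neurons belongs to $\mathcal C_i$ if its restriction to $i$ does.

\begin{lemma}[Properties of the cones]\label{lem:cone}\
\begin{enumerate}
\item[(a)] If $i$ is $K$-flat and $\|\phi\|_\infty\le\rho/3$, then $\rho\pm\phi\in\mathcal C_i$.
\item[(b)] Let $\psi\in\mathcal C_j$ for all sites $j$ of a patch $J$, and let $\bar\psi=\ip{p_J}\psi$. Then $\big(\sum_{b\in J}N_bp_{J,b}^2\psi_b^2\big)^{1/2}\le2K\bar\psi$. In particular $\bar\psi\ge0$.
\item[(c)] If $i$ is $K$-flat and $\sqrt{N_i}\,\|p_i\odot(\psi'-\bar\psi)\|_2\le\bar\psi/3$ for some number $\bar\psi$, then $\psi'\in\mathcal C_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (c), Cauchy--Schwarz gives $\ip{p_i}{\psi'}\ge2\bar\psi/3$. The triangle inequality gives $\sqrt{N_i}\|p_i\odot\psi'\|_2\le(K+1/3)\bar\psi\le4K\bar\psi/3$. In (a), the same two quantities are at least $2\rho/3$ and at most $4K\rho/3$.

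For (b), there is a probability vector $(\pi_j)$ such that $p_J$ equals $\pi_jp_j$ on site $j$. The left side is at most $\sum_j\pi_j\sqrt{N_j}\|p_j\odot\psi\|_2\le2K\sum_j\pi_j\ip{p_j}\psi=2K\bar\psi$.
\end{proof}

Let $\|\phi\e j\|_\infty\le1$. We claim that $3\pm\phi$ lies in the cone of every site of layers $j,\dots,l-1$. In layer $j$ this is part (a). For the induction step let $\psi=3\pm\phi$ lie in the cones of all sites of $J=\partial i$.

Suppose that $\theta_i\le1/(6K)$. Summing over the support of $p_J$, we have
\[
\psi'_a-\bar\psi=\sum_b\Big(\frac{r_{ab}}{p_{J,b}}-1\Big)p_{J,b}\psi_b,
\qquad\text{so}\qquad
\sqrt{N_i}\;p_i\odot(\psi'-\bar\psi)=\Gamma_i\big(\sqrt{N_b}\,p_{J,b}\psi_b\big)_b .
\]
By (b), this vector has norm at most $2K\theta_i\bar\psi\le\bar\psi/3$. So (c) applies.

Suppose that $i$ is a sum site with $z_i\ne0$. Then $z_i\odot\psi'$ is a positive combination of the vectors $z\odot\psi$ on the sites of $J$. These all lie in the convex cone $\{v:\sqrt{N_i}\|v\|_2\le2K\sum_av_a\}$, so $\psi'\in\mathcal C_i$. If $z_i=0$, then $\psi'$ is the constant $\bar\psi\ge0$, and (c) applies. This proves the claim.

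Finally let $a$ be a neuron of layer $l$ and put $\bar\phi=\ip{p_{\partial a}}{\phi\e{l-1}}$. Cauchy--Schwarz and (b) give $|3\pm\phi\e l_a|\le2K\Lambda_l(3\pm\bar\phi)$. Averaging over the two signs yields $|\phi\e l_a|\le6K\Lambda_l$. This bounds the $\ell_\infty$ operator norm of the transposed product, which equals the $\ell_1$ operator norm of the product. \qed

\subsection{One random site}

From now on put $L=N^{1/20}$ and $\eps=N^{-1/4}$, and let $N$ be large. The constants $c,C$ may change from line to line. We use the following facts.

\begin{recap}[Standard inequalities \cite{vershynin,lt}]\label{kr:tools}
Let the $\xi_b$ and $\xi_{ab}$ be independent and centered, with a common sub-Gaussian bound on which $c,C$ may depend.
\begin{enumerate}
\item[(a)] For a unit vector $v$, $\Pr(|\sum_bv_b\xi_b|>\tau)\le2e^{-c\tau^2}$ and $\|\sum_bv_b\xi_b\|_{L^k}\le C\sqrt k$.
\item[(b)] An $N\times N''$ matrix $(\xi_{ab})$ with $N''\ge N$ has spectral norm at most $C\sqrt{N''}$ with probability at least $1-2e^{-N}$.
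\item[(c)] For independent uniform signs $\epsilon_i$ and Euclidean vectors $v_i$, $\|\sum_i\epsilon_iv_i\|_{L^k}\le C\sqrt k\,(\sum_i\|v_i\|_2^2)^{1/2}$.
\end{enumerate}
\end{recap}

Fix a patch $J$ and a vector $\phi$ on it. With $p=p_J$ define
\begin{gather*}
\nu=\|p\|_2,\qquad u=p/\nu,\qquad \bar\phi=\ip p\phi,\qquad v=u\odot(\phi-\bar\phi),\\
\sigma=\|v\|_2,\qquad T=\ip uv,\qquad D=\|\phi-\bar\phi\|_\infty .
\end{gather*}
Then $\sum_bv_b=0$ and $|T|\le\sigma\le D$. Place a random site of size $N'\ge N$ on this patch. Primes denote the same quantities for the new site and the vector $\phi'$.

\begin{lemma}[One step]\label{lem:site}
Let $z_J\ne0$. There is $K$, depending only on the law of $w$, such that (a)--(c) hold with probability at least $1-CN'e^{-cL^2}$.
\begin{enumerate}
\item[(a)] The new site is nonzero and $K$-flat, and $\|p'\|_\infty\le CL/N'$. For Gaussian $w$, $\sqrt{N'}\nu'=\sqrt\pi+O(\eps)$.
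\item[(b)] If $\nu\le K/\sqrt N$, then $\|\phi'-\bar\phi\|_\infty\le CL\kappa\nu\sigma$ and $\sqrt{N'}\|p'\odot(\phi'-\bar\phi)\|_2\le C\kappa\nu\sigma$.
\item[(c)] Suppose in addition that $w$ is Gaussian, $N'=N$, $s\le s_0$, and $\sqrt N\nu=\sqrt\pi+O(\eps)$ with the constant from (a). For LRP-$\beta$,
\[
\sigma'^2=s^2\Big(\sigma^2-\Big(2-\frac\pi2\Big)T^2\Big)+O(\eps\sigma^2),\qquad T'=\frac{4-\pi}{\sqrt{2\pi}}\,sT+O(\eps\sigma).
\]
For LRP-$\gamma$, $\sigma'^2\le(\lambda_0^2+O(\eps))\sigma^2$ with $\lambda_0=\lambda_0(s_0)<1$.
\end{enumerate}
Furthermore, a single random neuron $a$ on the patch satisfies:
\begin{enumerate}
\item[(d)] If $\nu\le K/\sqrt N$, $\kappa\le N$ and $2\le k\le L$, then $\|\phi'_a-\bar\phi\|_{L^k}\le C\sqrt k\,\kappa\nu\sigma+D/N$.
\end{enumerate}
The constants depend only on the law of $w$, and in (c) on $s_0$.
\end{lemma}

\begin{proof}
The scale $\alpha_l$ affects neither $r_a$ nor $p'$, so we take it to be $1$. By symmetry we absorb the signs of $z_J$ into the weights. If $\sigma=0$, then $\phi'=\bar\phi$ and only (a) needs proof. In that case omit the last two entries of $Z$ below.

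\emph{An identity for one neuron.} For a row $(w_b)$ of weights, and with $\bar w=\E|w|$, put
\[
g=\sum_bw_bu_b,\qquad S=\sum_b|w_b|p_b,\qquad X=\sum_bw_bv_b,\qquad Y=\sum_b|w_b|v_b,
\]
and let $Z=(g,(S-\bar w)/\nu,X/\sigma,Y/\sigma)$. As $\sum p_b=1$ and $\sum v_b=0$, Known Result \ref{kr:tools}(a) applies to each entry of $Z$. The new activations are proportional to $g^+$.

Let $t=\nu g/S$. Dividing the contributions by $\|z_J\|_1$, we have $y_b^\pm=p_b(|w_b|\pm w_b)/2$ and $P^\pm=S(1\pm t)/2$. For $|t|<1$, substitution in \eqref{eq:rules} gives
\begin{equation}\label{eq:identity}
r_{ab}=\frac{p_b}S\big((1-tB)|w_b|+Bw_b\big),\qquad
\phi'_a-\bar\phi=\frac\nu S\big((1-tB)Y+BX\big).
\end{equation}
Here $B=(\kappa-t)/(1-t^2)$ for LRP-$\beta$. For LRP-$\gamma$, $B=\kappa/(1+\kappa t)$ if $t\ge0$, and $B=0$ if $t<0$.

Call the row \emph{regular} if $\nu|g|$ and $|S-\bar w|$ are at most $\bar w/4$. This fails with probability at most $4e^{-c/\nu^2}$. A regular row has $S\ge\bar w/2$ and $|t|\le1/2$, so $|B|$ and $|1-tB|$ are at most $2\kappa$. Hence it satisfies
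\begin{equation}\label{eq:regular}
P^\pm\ge\bar w/8,\qquad |r_{ab}|\le C\kappa p_b|w_b|,\qquad|\phi'_a-\bar\phi|\le C\kappa\nu(|X|+|Y|).
\end{equation}
For any row, $|\phi'_a-\bar\phi|\le\kappa D$. Since $\kappa(4e^{-cN})^{1/k}\le1/N$ under the hypotheses of (d), part (d) follows.

\emph{Averages over the site.} With probability at least $1-8N'e^{-cL^2}$, all rows have $\|Z_a\|_\infty\le L$. We work on this event. Let $f$ be a fixed function with $|f(Z)|\le C(1+\|Z\|_\infty)^4$. Truncating $f$ to $\{\|Z\|_\infty\le L\}$ changes its mean by at most $Ce^{-cL^2}$ and makes it bounded by $CL^4$. By Known Result \ref{kr:tools}(a), outside a further event of probability $2e^{-cL^2}$,
\begin{equation}\label{eq:lln}
\frac1{N'}\sum_af(Z_a)=\E f(Z)+O(L^5/\sqrt N)=\E f(Z)+O(\eps).
\end{equation}
We use this for a bounded number of functions.

We have $\E(g^+)^2=1/2$, and H\"older's inequality gives $\E g^+\ge\frac12(\E g^4)^{-1/2}\ge c$. In the Gaussian case $\E g^+=1/\sqrt{2\pi}$. So \eqref{eq:lln} for $g^+$ and $(g^+)^2$ proves (a).

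Under the hypothesis of (b), all rows are regular on our event. Part (b) follows from \eqref{eq:regular}, and from \eqref{eq:lln} for $(g^+)^2(|X|+|Y|)^2/\sigma^2$.

\emph{Proof of (c).} Now $\bar w=\sqrt{2/\pi}$, so $\tilde s:=\kappa\nu/S=s+O(\eps)$. Also $t=O(L/\sqrt N)$. For LRP-$\beta$ let $\chi(g)=s$. For LRP-$\gamma$ let $\chi(g)=s/(1+sg)$ if $g\ge0$, and $\chi(g)=0$ otherwise. In both cases $\nu B/S=\chi(g)+O(\eps)$. For LRP-$\gamma$ and $g\ge0$ this holds because $\nu B/S=\tilde s/(1+\tilde sg)$ is $1$-Lipschitz in $\tilde s$. Moreover $\nu|1-tB||Y|/S=O(L^2\sigma/\sqrt N)=O(\eps\sigma)$. Thus every row with $\|Z_a\|_\infty\le L$ satisfies
\begin{equation}\label{eq:pointwise}
\phi'_a-\bar\phi=\chi(g_a)X_a+\Delta_a,\qquad|\Delta_a|\le C\eps(|X_a|+\sigma).
\end{equation}
As in (b), $\|u'\odot\Delta\|_2$ and $\ip{p'}\Delta$ are $O(\eps\sigma)$.

Write $X=Tg+U\tilde g$, where $U^2=\sigma^2-T^2$ and $\tilde g$ is a standard Gaussian independent of $g$. Put $h=g\chi(g)$ and $\bar h=\E[g^+h]/\E g^+$. Applying \eqref{eq:lln} to $g^+\chi X/\sigma$ gives $\bar\phi'-\bar\phi=T\bar h+O(\eps\sigma)$. Next apply it to $(g^+)^2(\chi X-T\bar h)^j/\sigma^j$ for $j=1,2$, and note that $\chi X-T\bar h=T(h-\bar h)+U\chi\tilde g$. We obtain
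\begin{align*}
T'&=2T\,\E[(g^+)^2(h-\bar h)]+O(\eps\sigma),\\
\sigma'^2&=2U^2\,\E[h^2;\,g>0]+2T^2\,\E[(g^+)^2(h-\bar h)^2]+O(\eps\sigma^2).
\end{align*}

For LRP-$\beta$ we have $h=sg$ and $\bar h=s\sqrt{\pi/2}$. The values of $2\E(g^+)^j$ for $j=2,3,4$ are $1$, $4/\sqrt{2\pi}$ and $3$. So the coefficients of $T$, $U^2$ and $T^2$ are $s(4-\pi)/\sqrt{2\pi}$, $s^2$ and $s^2(\pi/2-1)$, as claimed.

For LRP-$\gamma$ we have $0\le h<1$, and hence $|h-\bar h|<1$. So the coefficients of $U^2$ and $T^2$ are both below $1$. They are continuous in $s\in[0,s_0]$, and therefore at most some $\lambda_0^2<1$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:gain}}\label{app:gain}

Work on the event of Lemma \ref{lem:site}(a). The patch has $\nu\le K/\sqrt N$, so all rows are regular there. Only active neurons contribute to $\Gamma_i$. At an active neuron, either rule is a $\beta$-rule with a parameter $\beta_a\in[0,(\kappa-1)/2]$. For LRP-$\gamma$ it is $\beta_a=P_a^-/((1+\gamma)P_a^+-P_a^-)$.

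Let $W$ be the weight matrix of the site, with $\alpha_l=1$, and put $H^\pm=W^\pm-\frac{\bar w}2\one\one^\top$. With $P_a^\pm=(W^\pm p)_a$,
\[
\frac{r_{ab}}{p_b}-1=(1+\beta_a)G^+_{ab}-\beta_aG^-_{ab},\qquad
G^\pm=\operatorname{diag}(1/P_a^\pm)\,H^\pm(I-p\one^\top).
\]
The entries of $H^\pm$ are independent and centered, so $\|H^\pm\|_2\le C\sqrt{n_\partial N}$ by Known Result \ref{kr:tools}(b). Also $\|I-p\one^\top\|_2\le1+K\sqrt{n_\partial}$. By \eqref{eq:regular},
\[
\theta_i\le\kappa\|p'\|_\infty\max_\pm\|G^\pm\|_2\le Cn_\partial\kappa L/\sqrt N .
\]
For a single regular row, \eqref{eq:regular} bounds the term of $\Lambda_l$ by $C\kappa(\sum_bw_b^2/N)^{1/2}$. The row has the law of a row of $W$, so Known Result \ref{kr:tools}(b) bounds this by $C\kappa\sqrt{n_\partial}$. \qed

\subsection{Counting the failed layers}

Fix $x$ and a vector $\phi\e1$, which may depend on the first layer. For $2\le l\le n-1$, let $E_l$ be the event that Lemma \ref{lem:site}(a)--(c) hold, with $\phi=\phi\e{l-1}$, at every site of layer $l$ with nonzero patch. Part (c) is included only in the setting of Theorem \ref{thm:sharp}. Define $E_1$ using (a) alone, so that it does not depend on $\phi\e1$.

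A site with zero patch is itself zero. It is therefore $K$-flat, and $\phi'=\bar\phi$ on it. So on $E_l$ all sites of layer $l$ are $K$-flat.

For $2\le l<n$, call the step into layer $l$ \emph{good} if $E_{l-1}$ and $E_l$ occur. Call the step into layer $n$ good if $E_{n-1}$ occurs. Let $b_l$ count the steps into layers $2,\dots,l$ that are not good, and let $I$ be the indicator that $E_1$ fails. A failed event spoils at most two steps.

Let $d_j$ be the number of neurons in layer $j$. Given the lower layers, $E_j$ fails with probability at most $Cd_je^{-cL^2}$. This is a union bound over sites, so it allows weight sharing. For $k\le L$ and large $N$ we have $CN^{8k}e^{-cL^2}\le e^{-2L}$. Successive conditioning therefore gives
\begin{equation}\label{eq:count}
\E\big[N^{2kb_l}\mid\text{layer }1\big]\le N^{4kI}\exp\Big(e^{-2L}\sum_{j=2}^{\min(l,n-1)}d_j\Big),\qquad
\E N^{8kI}\le1+d_1e^{-2L}\le2 .
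\end{equation}
The last inequality uses $d_1\le e^L$, which holds in both Theorem \ref{thm:cnn} and Theorem \ref{thm:sharp}.

\begin{lemma}[From test vectors to attribution maps]\label{lem:groth}
Let $2\le k\le L$, and let $q$ be any fixed vector. Suppose that, conditionally on layer $1$, we have $\|\ip q{\phi\e n}\|_{L^k}\le HN^{4I}$ for every $\phi\e1$ with $\|\phi\e1\|_\infty\le1$. Let $\omega\le\kappa$ be the largest Euclidean norm of a column of $M_1$. Then
\[
\|M_1\cdots M_nq\|_{L^k}\le2H\|\omega\|_{L^{2k}} .
\]
\end{lemma}

\begin{proof}
Put $\zeta=M_2\cdots M_nq$, so that $\ip q{\phi\e n}=\ip\zeta{\phi\e1}$. Let $\xi$ be an independent standard Gaussian vector in $\RR^d$. For the columns $r_a$ of $M_1$ define $\phi_a(\xi)=\omega^{-1}\|r_a\|_2\operatorname{sign}\ip{r_a}\xi$. Then $|\phi_a(\xi)|\le1$ and $r_a=\sqrt{\pi/2}\,\omega\,\E_\xi[\xi\phi_a(\xi)]$. By the inequalities of Bessel and Jensen,
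\[
\|M_1\zeta\|_2=\sqrt{\pi/2}\;\omega\,\big\|\E_\xi[\xi\ip\zeta{\phi(\xi)}]\big\|_2\le\sqrt{\pi/2}\;\omega\,\big(\E_\xi|\ip\zeta{\phi(\xi)}|^k\big)^{1/k}.
\]
By Fubini's theorem, the $L^k$ norm given layer $1$ is at most $\sqrt{\pi/2}\,\omega HN^{4I}$. Apply Cauchy--Schwarz and \eqref{eq:count}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cnn}}\label{app:cnn}

Let $\|\phi\e1\|_\infty\le1$ and put $\rho_l=3N^{2b_l}$. Use the cones with the constant $K$ of Lemma \ref{lem:site}. We claim that for $l\le n-1$,
\begin{equation}\label{eq:invariant}
\|\phi\e l\|_\infty\le N\rho_l,\qquad\text{and on $E_l$, }\ \rho_l\pm\phi\e l\in\mathcal C_i\text{ for all sites $i$ of layer $l$.}
\end{equation}

\paragraph{Induction start $l=1$:} Here $\rho_1=3$, and the claim is Lemma \ref{lem:cone}(a).

\paragraph{Induction step $l-1\to l$:} If the step is not good, then $\|\phi\e l\|_\infty\le\kappa N\rho_{l-1}\le\rho_l/3$. So Lemma \ref{lem:cone}(a) applies on $E_l$.

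Let the step be good, and write $\rho=\rho_{l-1}=\rho_l$. Consider a site $i$ of layer $l$ and the vector $\psi=\rho\pm\phi\e{l-1}$ on its patch. The sites of the patch are $K$-flat, so $\nu\le K/\sqrt N$. Since $\psi-\bar\psi=\pm(\phi-\bar\phi)$, Lemma \ref{lem:cone}(b) gives
\[
\nu\sigma=\|p\odot(\psi-\bar\psi)\|_2\le3K\bar\psi/\sqrt N
\]
for both signs. The two values $\bar\psi=\rho\pm\bar\phi$ are nonnegative. Hence
\begin{equation}\label{eq:patch}
|\bar\phi|\le\rho,\qquad\nu\sigma\le3K\rho/\sqrt N .
\end{equation}
Choose $c_0$ with $3CKc_0\le1/3$, where $C$ is the constant of Lemma \ref{lem:site}(b). That lemma gives
\[
\sqrt{N_i}\,\|p_i\odot(\psi'-\bar\psi)\|_2\le\bar\psi/3,\qquad\|\phi'\|_\infty\le(1+L)\rho\le N\rho .
\]
Both bounds are trivial if the patch is zero. Lemma \ref{lem:cone}(c) completes the proof of \eqref{eq:invariant}.

\paragraph{The output layer:} Condition on the hidden layers. On $E_{n-1}$, each output patch satisfies \eqref{eq:patch} and $D\le2N\rho_{n-1}$. Lemma \ref{lem:site}(d), or $\phi'=\bar\phi$ for a zero patch, then gives
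\[
\|\phi\e n_a\|_{L^k}\le C\big(1+\kappa\sqrt{k/N}\big)\rho_n .
\]
Off $E_{n-1}$ this holds too, because $|\phi_a\e n|\le\kappa N\rho_{n-1}\le\rho_n$. There are at most $e^L$ hidden neurons, so \eqref{eq:count} verifies the hypothesis of Lemma \ref{lem:groth} with $H=C(1+\kappa\sqrt{k/N})$. As $\omega\le\kappa$, the bound on $\|A(x)\|_{L^k}$ follows.

\paragraph{The average:} Given the weights, the $A(x\e i)$ are independent with mean $\mu$. Symmetrization, Known Result \ref{kr:tools}(c) and Minkowski's inequality in $L^{k/2}$ give
\[
\|\bar A_m-\mu\|_{L^k}\le\frac{C\sqrt k}m\Big\|\sum_i\|A(x\e i)\|_2^2\Big\|_{L^{k/2}}^{1/2}\le C\sqrt{\frac km}\,\sup_x\|A(x)\|_{L^k}.
\]
The last step uses that the samples are independent of the weights. Markov's inequality with $k=\ln(1/\delta)$ finishes the proof. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

Each hidden layer is one site. Write $\bar\phi_l,\sigma_l,T_l,D_l$ for its quantities, and put $\bar\phi_n=\ip q{\phi\e n}$. Constants may now depend on $s_0$ and $\eta$.

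\paragraph{Upper bounds (i) and (iii):} Let $\lambda=s+\eta/2$ for LRP-$\beta$, and $\lambda=(1+\lambda_0)/2$ for LRP-$\gamma$. Let $\|\phi\e1\|_\infty\le1$ and define
\[
\Phi_l=\max(\sigma_l,D_l/N),\qquad\text{so that }\Phi_1\le2 .
\]

Consider a good step into a hidden layer $l+1$. If $z\e l\ne0$, then Lemma \ref{lem:site}(b) and (c) apply, and $\kappa\nu\le C$. They give
\[
\sigma_{l+1}\le\lambda\sigma_l,\qquad D_{l+1}\le CL\sigma_l\le\lambda N\sigma_l,\qquad|\bar\phi_{l+1}-\bar\phi_l|\le C\sigma_l .
\]
If $z\e l=0$, the three left sides vanish. In both cases $\Phi_{l+1}\le\lambda\Phi_l$.

In any step, $\|\phi\e{l+1}-\bar\phi_l\|_\infty\le\kappa D_l\le\kappa N\Phi_l$. Hence $|\bar\phi_{l+1}-\bar\phi_l|\le N^2\Phi_l$, and for a hidden layer $\Phi_{l+1}\le2\kappa N\Phi_l\le\lambda N^2\Phi_l$. It follows that
\[
\Phi_l\le2\lambda^{l-1}N^{2b_l}\qquad(l\le n-1).
\]

Condition on layer $1$. Since $Ne^{-2L}\le1/N$, inequality \eqref{eq:count} with $k=2$ gives
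\begin{equation}\label{eq:increment}
\|\bar\phi_{l+1}-\bar\phi_l\|_{L^2}\le C\lambda^{l-1}\|N^{2b_{l+1}}\|_{L^2}\le C(\lambda e^{1/N})^{l}N^{4I}\qquad(1\le l\le n-1).
\end{equation}
For a good step into layer $n$, the first inequality uses Lemma \ref{lem:site}(d), conditionally on the hidden layers.

For large $N$, the number $\lambda e^{1/N}$ is at most $s+\eta$ for LRP-$\beta$, and at most $(2+\lambda_0)/3<1$ for LRP-$\gamma$. Sum \eqref{eq:increment}, use $|\bar\phi_1|\le1$, and apply Lemma \ref{lem:groth}. For every $x$ this yields
\begin{equation}\label{eq:dense}
\|A(x)\|_{L^2}\le C\|\omega\|_{L^4}\sum_{l=0}^n(s+\eta)^l\ \ \text{for LRP-}\beta,\qquad
\|A(x)\|_{L^2}\le C\|\omega\|_{L^4}\ \ \text{for LRP-}\gamma .
\end{equation}
Since $\omega\le\kappa$ and $\E V\le\sup_x\|A(x)\|_{L^2}^2$, the bounds on $\E V$ follow.

For two classes $a,a'$, apply \eqref{eq:increment} with $l=n-1$ to $q=e_a$ and to $q=e_{a'}$. The term $\bar\phi_{n-1}$ cancels in the difference. Lemma \ref{lem:groth} with $q=e_a-e_{a'}$ gives the remaining claim of (i).

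\paragraph{Lower bound (ii):} At the erased input $e_2$, the first attribution value is almost surely $0$. Hence $V\ge A_1(x)^2/4$ for $x=e_1+e_2$. At this input take $\phi\e1=M_1^\top e_1$, so that $\phi_1\e n=A_1(x)$.

We have $\phi\e1_a=1+\beta$ if $w_{a1}>0>w_{a2}$, and $\phi\e1_a=-\beta$ if $w_{a1}<0<w_{a2}$. By the law of large numbers, the sum of $(z_a\e1)^2/\|z\e1\|_2^2$ over either group of neurons converges in probability to a positive constant. One of the two values has distance at least $\kappa/2$ from $\bar\phi_1$. So $\sigma_1\ge c\kappa$ with probability $1-o(1)$ as $N\to\infty$.

As $n\le e^L$, the events $E_1,\dots,E_{n-1}$ all occur with probability $1-o(1)$. Then all hidden layers are nonzero, and Lemma \ref{lem:site}(c) applies to each step between them. Put $\tau_l=T_l^2/\sigma_l^2\in[0,1]$ and $a_0=2-\pi/2<1/2$. Since $s\ge1$,
\[
\sigma_{l+1}^2=s^2(1-a_0\tau_l)(1+O(\eps))\,\sigma_l^2,\qquad
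\tau_{l+1}\le\frac{(4-\pi)^2}{2\pi(1-a_0)}\,\tau_l+O(\eps)\le\frac{\tau_l}4+O(\eps).
\]
Thus $\tau_l\le4^{1-l}+O(\eps)$, uniformly in $l$. The infinite product $\prod_{l\ge1}(1-a_04^{1-l})$ is positive, so
\[
\sigma_{n-1}\ge c\,(s-\eta)^{n-2}\sigma_1\ge c\,\kappa(s-\eta)^n .
\]

Finally condition on the hidden layers. By \eqref{eq:pointwise}, with probability $1-o(1)$,
\[
\phi_1\e n=\bar\phi_{n-1}+sX+O(\eps L\sigma_{n-1}),
\]
where $X$ is centered Gaussian with variance $\sigma_{n-1}^2$. The density of $sX$ is at most $1/(\sqrt{2\pi}\sigma_{n-1})$. Hence $|\bar\phi_{n-1}+sX|\ge\eta\sigma_{n-1}/2$ with probability at least $1-\eta/2$. Since $\eps L\to0$, for large $N$ we get $|A_1(x)|\ge\eta\sigma_{n-1}/4\ge c\kappa(s-\eta)^n$ with total probability at least $1-\eta$. \qed

\subsection{Proof of Corollary \ref{cor:norm}}\label{app:norm}

Both $\bar A_m$ and $\mu$ sum to $1$, so they are nonzero. By the triangle inequality, their normalizations are at distance at most
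\[
2\|\bar A_m-\mu\|_2/\|\mu\|_2\le2\sqrt d\,\|\bar A_m-\mu\|_2 .
\]
So the expectation in the corollary is at most $4d\,\E V/m$. The input patch has $\nu=K(x)/\sqrt d$. In view of \eqref{eq:dense}, it remains to show that $\|\omega\|_{L^4}\le C\kappa\nu\sqrt{\ln N}$.

For $x=0$ we have $\omega=\nu$. Let $x\ne0$ and $k\ge2$. A regular row has $\|r_a\|_2\le C\kappa(\sum_bp_b^2w_b^2)^{1/2}$ by \eqref{eq:regular}, and every row has $\|r_a\|_2\le\kappa$. Minkowski's inequality in $L^{k/2}$ gives
\[
\|r_a\|_{L^k}\le C\kappa\nu\sqrt k+\kappa\big(4e^{-c/\nu^2}\big)^{1/k}\le C\kappa\nu\sqrt k .
\]
With $k=\ln N\ge4$ we conclude that $\|\omega\|_{L^4}\le N^{1/k}\max_a\|r_a\|_{L^k}\le C\kappa\nu\sqrt{\ln N}$. \qed

\end{document}
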